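# A short convergence proof for direct search in bilevel programming with a regular convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Mersha and Dempe that their direct search method for bilevel programs has a Clarke stationary accumulation point. The lower level problem is convex and uniquely solvable, and it satisfies the Mangasarian-Fromovitz, constant rank and strong second order conditions over a compact level set of the leader's objective. The cosine measures of the direction sets tend to one. The step sizes must not stall at a positive value, a proviso that is tacit in the original theorem and cannot be dropped. Piecewise smoothness of the lower level solution is neither quoted nor proved. We compare only parameters having the same active set, and the pigeonhole principle extends the resulting estimate to all nearby pairs.

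**Keywords** Bilevel programming · Direct search · Clarke stationarity · Constant rank · Lipschitz continuity

## 1 Introduction

In a bilevel program a leader chooses $x\in\mathbb R^n$, and a follower answers with an optimal solution $y(x)\in\mathbb R^m$ of

$$
f(x,y)\to\min_y,\qquad y\in M(x):=\{y: g(x,y)\le 0,\ h(x,y)=0\}. \tag{1.1}
$$

The leader's problem is

$$
\mathcal F(x):=F(x,y(x))\to\min_x, \tag{1.2}
$$

where $\mathcal F(x):=+\infty$ if $M(x)=\emptyset$. The function $F$ is continuously differentiable. The functions $f$, $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_q)$ are twice continuously differentiable.

Mersha and Dempe [13, Theorem 4.12] showed, under the regularity conditions recalled below, that a direct search method with increasingly dense directions has a Clarke stationary accumulation point for (1.2). Their proof combines the piecewise smoothness of $y(\cdot)$ with estimates for the apertures of descent cones.

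The shortest route to this theorem that we know in the literature has two parts. The first deduces Lipschitz continuity of $\mathcal F$ from the sensitivity theorem of Ralph and Dempe [16]; see also Liu [12]. The second is the refining subsequence argument of Audet and Dennis [1]. The second part is brief, and we claim no novelty for it. The work lies in the first part, and that is what we simplify.

Our argument does not reduce the multipliers to linearly independent constraints, invert a Karush-Kuhn-Tucker (KKT) matrix, or use the implicit function theorem. It also needs no result on continuous selections. Apart from elementary calculus and linear algebra, it uses only the convex KKT theorem [17, Theorems 28.2 and 28.3]: *if a differentiable convex program has a feasible point at which all inequalities are strict, then every optimal solution has Lagrange multipliers.*

**Assumption 1** *For every $x$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex and $h(x,\cdot)$ is affine. Problem (1.1) has exactly one optimal solution whenever $M(x)\neq\emptyset$.*

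Gradients are written as rows. For $\nu=(\lambda,\mu)$ put

$$
z(x):=(x,y(x)),\qquad I(x):=\{i: g_i(z(x))=0\},\qquad L(z,\nu):=f(z)+\lambda^\top g(z)+\mu^\top h(z).
$$

The set of Lagrange multipliers is

$$
\Lambda(x):=\{\nu:\ \nabla_yL(z(x),\nu)=0,\ \lambda\ge0,\ \lambda_i=0\text{ for }i\notin I(x)\}.
$$

**Definition 1.1** A parameter $\bar x$ with $M(\bar x)\ne\emptyset$ is *regular* if the following conditions hold at $\bar z=z(\bar x)$.

- **(MFCQ)** The matrix $\nabla_yh(\bar z)$ has full row rank, and some vector $e$ satisfies $\nabla_yh(\bar z)e=0$ and $\nabla_yg_i(\bar z)e<0$ for all $i\in I(\bar x)$.
- **(SSOC)** For every $\nu=(\lambda,\mu)\in\Lambda(\bar x)$ we have $r^\top\nabla^2_{yy}L(\bar z,\nu)r>0$ for all $r\ne0$ such that $\nabla_yh(\bar z)r=0$ and $\nabla_yg_i(\bar z)r=0$ whenever $\lambda_i>0$.
- **(CRCQ)** Every subfamily of $\{\nabla_yg_i(z): i\in I(\bar x)\}\cup\{\nabla_yh_j(z): j=1,\dots,q\}$ has constant rank for $z$ near $\bar z$.

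Let $x_0$ be the starting point of the method.

**Assumption 2** *The value $\mathcal F(x_0)$ is finite, the set $X:=\{x:\mathcal F(x)\le\mathcal F(x_0)\}$ is compact, and every point of $X$ is regular.*

These are the hypotheses of [13], with regularity required only on $X$. Compactness of the graph of $M(\cdot)$, which is also assumed there, will not be needed.

## 2 Lipschitz continuity of the leader's objective

Theorem 2.3 below is known. It follows from [12, 16], where $y(\cdot)$ is shown, even without convexity, to be a continuous selection of finitely many smooth functions. In that approach continuity comes from Kojima's theorem [10], the smooth pieces come from the implicit function theorem, and Lipschitz continuity then follows from Hager's result [6]. Another approach uses second order generalized differentiation [14]. We prove only what direct search requires.

Assumption 1 is in force throughout this section. The first lemma is classical, cf. [7].

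**Lemma 2.1** *If (MFCQ) holds at $z(\bar x)$, then $\bar x$ has an open neighborhood $U$ on which $y(\cdot)$ is defined and continuous and $\Lambda(\cdot)$ is nonempty.*

*Proof* Write $A(x):=\nabla_yh(x,y)$, which does not depend on $y$. Let $U$ be the set of $x$ for which $A(x)$ has full row rank and there is a *Slater point*, that is, a point $w\in M(x)$ with $g(x,w)<0$. We have $\bar x\in U$, since $w=y(\bar x)+se$ is a Slater point for small $s>0$.

If $w$ is a Slater point for $x\in U$, then

$$
w-A(x')^\top\big(A(x')A(x')^\top\big)^{-1}h(x',w) \tag{2.1}
$$

tends to $w$ as $x'\to x$ and is a Slater point for all $x'$ near $x$. Thus $U$ is open. The KKT theorem gives $\Lambda(x)\neq\emptyset$ on $U$.

Let $x_k\to x$ in $U$. By convexity the Slater points are dense in $M(x)$, so (2.1) yields points $w_k\in M(x_k)$ with $w_k\to y(x)$. Suppose that $\|y(x_k)-y(x)\|\ge\varepsilon>0$ along a subsequence. For large $k$ in it, the segment from $w_k$ to $y(x_k)$ contains a point $v_k$ with $\|v_k-y(x)\|=\varepsilon$. By convexity, $v_k\in M(x_k)$ and $f(x_k,v_k)\le f(x_k,w_k)$. An accumulation point of $\{v_k\}$ is then a second optimal solution for $x$, contrary to Assumption 1. □

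The next lemma is the main step. Limits of two-point difference quotients are a familiar tool in stability theory [9], the constant rank condition is Janin's [8], and the bound on the multipliers is Gauvin's argument [5]. The simplification comes from sorting the parameters by their entire active set, whether or not the active gradients are independent.

**Lemma 2.2** *Let $\bar x$ be regular. There are a closed ball $V\subset U$ of positive radius centered at $\bar x$ and a number $\kappa>0$ such that*

$$
\|z(b)-z(a)\|\le\kappa\|b-a\|\qquad\text{for all }a,b\in V\text{ with }I(a)=I(b).
$$

*Proof* Otherwise there are $a_k,b_k\to\bar x$ in $U$ with $I(a_k)=I(b_k)$ and

$$
\sigma_k:=\|z(b_k)-z(a_k)\|>k\|b_k-a_k\|.
$$

Passing to a subsequence, we may assume that the common active set is a fixed set $K$ and that $(z(b_k)-z(a_k))/\sigma_k\to(0,r)$ with $\|r\|=1$. By Lemma 2.1, both $z(a_k)$ and $z(b_k)$ tend to $\bar z=z(\bar x)$. Hence $K\subseteq I(\bar x)$, and the mean value theorem gives

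$$
\frac{\varphi(z(b_k))-\varphi(z(a_k))}{\sigma_k}\to\nabla_y\varphi(\bar z)\,r\qquad\text{for every }C^1\text{ function }\varphi. \tag{2.2}
$$

Let $B(z)$ be the matrix with rows $\nabla_yg_i(z)$, $i\in K$, and $\nabla_yh_j(z)$, $j=1,\dots,q$. These constraints vanish at both $z(a_k)$ and $z(b_k)$, so (2.2) gives $B(\bar z)r=0$.

By (CRCQ), rows forming a basis of the row space of $B(\bar z)$ also form one for $B(z)$ when $z$ is near $\bar z$. The orthogonal projector onto $\ker B(z)$ is therefore continuous at $\bar z$. Projecting $r$, we obtain vectors

$$
r_k\to r\qquad\text{with}\qquad B(z(b_k))\,r_k=0.
$$

Choose $\nu_k\in\Lambda(a_k)$. This sequence is bounded. If it were not, dividing $\nabla_yL(z(a_k),\nu_k)=0$ by $\|\nu_k\|$ and passing to a limit would give $(\lambda,\mu)\neq0$ with $\lambda\ge0$ supported in $K$ and $\lambda^\top\nabla_yg(\bar z)+\mu^\top\nabla_yh(\bar z)=0$. Multiplication by the vector $e$ of (MFCQ) would give $\lambda=0$, and full row rank would give $\mu=0$. So we may assume that $\nu_k\to\nu\in\Lambda(\bar x)$, where the $\lambda$-part of $\nu$ is supported in $K$.

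The KKT conditions at $b_k$ show that $\nabla_yf(z(b_k))$ is a linear combination of the rows of $B(z(b_k))$. Since $I(a_k)=K$, so is $\nabla_yL(z(b_k),\nu_k)$, which therefore annihilates $r_k$. Moreover, $\nabla_yL(z(a_k),\nu_k)=0$. Applying (2.2) to the components of $\nabla_yf$, $\nabla_yg_i$ and $\nabla_yh_j$, we find

$$
0=\frac{\nabla_yL(z(b_k),\nu_k)-\nabla_yL(z(a_k),\nu_k)}{\sigma_k}\;r_k\ \to\ r^\top\nabla^2_{yy}L(\bar z,\nu)\,r.
$$

As $r\ne0$ and $B(\bar z)r=0$, this contradicts (SSOC). □

At the price of a factor $2^p$, counting now takes the place of Hager's result.

**Theorem 2.3** *Under Assumption 1, the function $\mathcal F$ is Lipschitz continuous near every regular parameter.*

*Proof* Take $V$ and $\kappa$ from Lemma 2.2, and let $\ell$ be a Lipschitz constant of $F$ on the compact set $z(V)$. Let $a,b\in V$. By the intermediate value theorem, the segment $[a,b]$ contains points $\xi_0,\dots,\xi_{2^p}$ with

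$$
\mathcal F(\xi_j)=\mathcal F(a)+j\,2^{-p}\big(\mathcal F(b)-\mathcal F(a)\big).
$$

There are at most $2^p$ active sets, so $I(\xi_i)=I(\xi_j)$ for some $i\ne j$. Therefore

$$
2^{-p}|\mathcal F(b)-\mathcal F(a)|\le|\mathcal F(\xi_j)-\mathcal F(\xi_i)|\le\ell\kappa\|\xi_j-\xi_i\|\le\ell\kappa\|b-a\|. \qquad\square
$$

We use stationarity in the usual sense [2], as is stated in [13] after Definition 2.5; see also Example 4.5.

**Definition 2.4** A point $\bar x$ near which $\mathcal F$ is Lipschitz continuous is *Clarke stationary* for (1.2) if

$$
\mathcal F^\circ(\bar x;u):=\limsup_{x\to\bar x,\ s\downarrow0}\frac{\mathcal F(x+su)-\mathcal F(x)}{s}\ge0\qquad\text{for all }u\in\mathbb R^n.
$$

## 3 Direct search methods

A direct search method tests finitely many points around the current iterate and shortens its step when none of them is good enough. Kolda, Lewis and Torczon [11] review the theory for smooth functions, including the use of sufficient decrease to force small steps. Audet and Dennis [1] obtained Clarke stationarity for Lipschitz functions by passing to the limit along unsuccessful iterations with dense directions. Vicente and Custódio [18] also cover sufficient decrease, and Dzahini et al. [4] survey these arguments. The analysis in [13] follows the different, geometric approach of Popović and Teel [15]. Diouane et al. [3] allow inexact lower level solutions; in the nonsmooth case they assume Lipschitz continuity of $\mathcal F$.

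The *cosine measure* of a finite set $D$ of nonzero vectors is

$$
\rho(D):=\min_{\|u\|=1}\ \max_{d\in D}\ \frac{u^\top d}{\|d\|}.
$$

**Algorithm 1** Direct search with sufficient decrease

> **Initialization:** Fix $x_0$, $t_0>0$, $0<c_1<1<c_2$ and $0<\beta_{\min}\le\beta_{\max}$. Fix a continuous function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to0$ as $t\downarrow0$. Repeat the following for $k=0,1,\dots$
>
> **Step 1:** Choose a nonempty finite set $D_k$ of vectors with norms in $[\beta_{\min},\beta_{\max}]$.
>
> **Step 2 (successful iteration):** If $\mathcal F(x_k+t_kd)<\mathcal F(x_k)-\omega(t_k)$ for some $d\in D_k$, put $x_{k+1}=x_k+t_kd$ for such a $d$, and $t_{k+1}=c_{2,k}t_k$ with $c_{2,k}\in[1,c_2)$.
>
> **Step 3 (unsuccessful iteration):** Otherwise put $x_{k+1}=x_k$ and $t_{k+1}=c_{1,k}t_k$ with $c_{1,k}\in(c_1,1)$.

Algorithm 2 of [13] is a special case, with each search through a direction set counted as one iteration. Its hypothesis $\rho_k\to1$ gives $\rho(D_k)\to1$. We do not need its rule for when to enlarge $D_k$, nor the inclusion $D_k\subseteq D_{k+1}$.

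**Definition 3.1** A run *stalls* if all iterations from some index on are unsuccessful and $\lim t_k>0$.

Stalling is impossible if $\sup_kc_{1,k}<1$, for example with a fixed contraction factor. It is tacitly excluded in [13], whose proof relies on $t_k\to0$ (Lemma 4.9 there). Example 4.4 shows that the theorem is false if stalling is allowed.

## 4 Convergence for bilevel programming problems

The two proofs in this section follow the standard pattern of [1, 11, 18].

**Lemma 4.1** *Let Assumptions 1 and 2 hold. If a run of Algorithm 1 does not stall, there is an infinite set $N$ of unsuccessful iterations along which $t_k\to0$ and $x_k\to\bar x$ for some $\bar x\in X$.*

*Proof* All iterates lie in the compact set $X$, on which $\mathcal F$ is continuous and hence bounded. Suppose that $t_k\ge\tau>0$ in every unsuccessful iteration. No other iteration shortens the step, so $t_k\ge\min\{t_0,c_1\tau\}$ for all $k$. In a successful iteration we also have $t_k\le\operatorname{diam}(X)/\beta_{\min}$.

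Each success thus lowers $\mathcal F$ by at least the minimum of $\omega$ on a fixed compact subinterval of $(0,\infty)$. So there are only finitely many successes, and the run stalls, a contradiction. Hence there are unsuccessful iterations with arbitrarily small $t_k$, and compactness of $X$ gives $N$. □

**Theorem 4.2** *Let Assumptions 1 and 2 hold. Consider a run of Algorithm 1 with $\rho(D_k)\to1$ that does not stall. Then a subsequence of $\{x_k\}$ converges to a Clarke stationary point of (1.2).*

*Proof* Take $N$ and $\bar x$ from Lemma 4.1. By Theorem 2.3, $\mathcal F$ has a Lipschitz constant $\mathcal L$ near $\bar x$. Let $\|u\|=1$. Choose $d_k\in D_k$ such that $u_k:=d_k/\|d_k\|$ satisfies $u^\top u_k\ge\rho(D_k)$. Then $\|u_k-u\|^2\le2-2\rho(D_k)\to0$, and $s_k:=t_k\|d_k\|\to0$ along $N$. The iterations in $N$ are unsuccessful, so for large $k\in N$,

$$
\frac{\mathcal F(x_k+s_ku)-\mathcal F(x_k)}{s_k}
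\ \ge\ \frac{\mathcal F(x_k+t_kd_k)-\mathcal F(x_k)}{s_k}-\mathcal L\|u_k-u\|
\ \ge\ -\frac{\omega(t_k)}{\beta_{\min}t_k}-\mathcal L\|u_k-u\|. \tag{4.1}
$$

The right-hand side tends to zero, so $\mathcal F^\circ(\bar x;u)\ge0$. Positive homogeneity extends this to all $u$. □

*Remark 4.3* Replace the hypothesis $\rho(D_k)\to1$ by $D_k=D$ for all $k$, as in the first algorithm of [13] without its stopping test. Then (4.1) with $d_k=d$ and $u=d/\|d\|$ gives $\mathcal F^\circ(\bar x;d)\ge0$ for every $d\in D$. So $\bar x$ lies outside any set on which $\min_{d\in D}\mathcal F^\circ(\cdot\,;d)<0$.

Two examples explain the wording of the theorem and are not needed for its proof. In both, the graph of $M(\cdot)$ is compact, as required in [13].

*Example 4.4* (Stalling must be excluded) Let $m=1$, $F=\|x\|^2$, $f=y^2$ and $g=\|x\|^2+y^2-100$, and let $\|x_0\|=1$. Then $\mathcal F(x)=\|x\|^2$ on its domain, and Assumptions 1 and 2 hold. Use unit directions with $\rho(D_k)\to1$, and take $t_k=2+2^{-k}$, which is permitted with $c_1=1/2$. Every trial point has norm greater than one, so all iterations are unsuccessful. The iterates remain at the nonstationary point $x_0$.

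*Example 4.5* (Descent directions may remain) Let $n=m=1$, $F=x^2+y$, $f=(y-x)^2$ and $g=(y,\ x^2+y^2-100)$, and let $x_0=1$. Since $y(x)\ge-|x|$, we have $X\subseteq[-2,2]$. On this interval $\mathcal F(x)=x^2+\min\{x,0\}$ and the second constraint is inactive, so Assumptions 1 and 2 hold. Take $D_k=\{-1,1\}$, $\omega(t)=t^{3/2}$ and $t_0=1/9$. Keep the step after a success and halve it otherwise.

By induction, $x_k>t_k$ for all $k$. Indeed, a success requires $d=-1$ and $2x_k>t_k+\sqrt{t_k}$, and then $x_{k+1}>(\sqrt{t_k}-t_k)/2\ge t_k$. So $\{x_k\}$ is positive and nonincreasing. By Theorem 4.2 its limit is $0$, the only Clarke stationary point in $[0,1]$. However, the ordinary directional derivative is $\mathcal F'(0;-1)=-1$.

Read literally, the tangent cone clause in [13, Definition 2.5] asks for $\mathcal F'(\bar x;d)\ge0$ for all $d$. The example shows that the theorem is false under that reading, so it must be understood in the sense of Definition 2.4.

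## 5 Conclusion

Under Assumptions 1 and 2, every non-stalling run whose cosine measures tend to one has a Clarke stationary accumulation point. Besides the classical continuity of $y(\cdot)$, the proof needs one limit of difference quotients at a fixed active set, one use of the pigeonhole principle, and the standard argument of Section 4. It does not recover the piecewise smoothness of $y(\cdot)$ established in [12, 16], which the convergence theorem does not require.
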